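# Clipping breaks the Hadamard lower bound for kernel regression after two passes, but not after one

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is known that a linear neuron trained with gradient descent cannot learn the columns of a $d\times d$ Hadamard matrix from few examples, whatever feature map it uses. After $k$ examples its average square loss is at least $1-(k+1)/d$. This bound concerns the raw output of the neuron, whereas the spindly network that beats it is allowed to clip its predictions. We show that when the neuron may clip as well, the answer depends on the number of passes over the data.

After one pass the loss is at least $1-O((k/d)^{1/5})$, for every feature map, initialization, learning rate schedule and monotone transfer function. So linearly many examples are still needed, even to classify better than chance by a constant margin. After two passes this fails. For Sylvester's matrix we construct a feature map, fixed before the sample is drawn, that reaches clipped loss $\varepsilon$ from $d^{1-\tilde\Omega(\varepsilon)}$ random examples. Ridgeless regression with a fixed kernel achieves the same.

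## 1 Introduction

Warmuth, Kotłowski and Amid (2021) compare two learners on the Hadamard problem, where the instances are the rows of a Hadamard matrix and the target is one of its columns. The first is the spindly network, which has loss $O(\log d/k)$ on the $0/1$ version of the problem (Amid and Warmuth, 2020). The second is a linear neuron on top of an arbitrary feature map, for which a rank argument gives a linear lower bound.

The two bounds use different rules. The spindly network makes one pass over the examples and clips its predictions to the label range. The neuron may train for as long as it likes, but does not clip. Its large square loss could therefore come from a few huge errors that clipping would remove. We ask how far the lower bound extends to clipped predictions. For a fixed loss $\varepsilon\in(0,1)$ and large $d$, the answers are as follows.

| Training | Output | Examples for loss $\varepsilon$ |
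|---|---|---|
| any number of passes | raw | $\Omega(d)$ (known) |
| one pass | any monotone transfer function | $\Omega(d)$ (Theorem 1) |
| two passes | clipped | $d^{1-\Omega(\varepsilon/\log^3(2/\varepsilon))}$ suffice (Theorem 4) |
| batch descent to convergence | clipped | the same number suffices (Theorem 5) |

The lower bound holds for every Hadamard matrix and does not use rank. After one pass, the coefficient of a label depends only on its own instance and on later instances. Read backwards in time, the algorithm must commit to each coefficient before seeing the rest of the sample. We show that the labels then behave like independent coin flips.

The constructions use Sylvester's matrix and have two components. First, most labels can be decoded from a few *anchor sums*, which are shared among many instances. Second, each anchor sum can be recovered from any one of many disjoint groups of examples, provided the whole group is in the sample. The second pass finds the groups that are complete.

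**Previous work.** The rank technique is due to Warmuth and Vishwanathan (2005); see also Hsu (2025). For random sign matrices, Dereziński and Warmuth (2014) obtain linear lower bounds well beyond the square loss. For explicit matrices, Kamath, Montasser and Srebro (2020) point out that strong dimension lower bounds under the zero-one loss would resolve an old problem in circuit complexity.

For Sylvester's matrix, no linear bound of that kind exists. The matrix is not rigid (Alman and Williams, 2017), and its approximate sign rank is $d^{o(1)}$ (Bindua et al., 2026). Thus a dimension argument cannot prove Theorem 1. These results provide weight vectors with the right signs, but not ones that gradient descent on the square loss finds from a random sample. That is what Theorems 4 and 5 add.

Several passes are known to improve the rates of kernel regression under source conditions (Pillaud-Vivien, Rudi and Bach, 2018). Our separation holds even if the one-pass learner chooses its own kernel. Unlike the streaming lower bound of Raz (2016), it places no limit on memory.

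Our lower bound combines Lindeberg replacement, Rademacher–Menshov chaining, and a split into large and small weights reminiscent of Servedio (2007). Our constructions use the cancellation of characters on cosets, as in Bourgain's example in the appendix of Guédon et al. (2008). They also use disjoint recovery sets, as in locally decodable codes (Katz and Trevisan, 2000).

**Outline.** Section 2 fixes notation. Section 3 gives the one-pass bound and Section 4 discusses its limits. Sections 5 and 6 give the constructions. Two proofs are deferred to the appendices.

## 2 Notations and setup

Let $H$ be a $d\times d$ Hadamard matrix. We identify instances with row indices. As in Section 6 of Warmuth, Kotłowski and Amid (2021), the target $y$ is a uniformly random column of $[H,-H]$. The labels therefore satisfy
$$\mathbb E_y[y_a]=0,\qquad \mathbb E_y[y_ay_b]=\mathbb 1\{a=b\}.$$
The training rows $x_1,\dots,x_k$ are drawn uniformly without replacement, with $1\le k\le d/2$. The test row $x$ is uniform over all $d$ rows. The target, the sample and the test row are independent.

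A *feature map* $\phi$ sends rows to vectors of any dimension. It may depend on $H$ and $k$, but not on the sample or the target. The same holds for the initial weights and the learning rates. A *pass* of gradient descent (GD) performs
$$w\leftarrow w+\eta_i\big(y_{x_i}-w\cdot\phi(x_i)\big)\phi(x_i),\qquad i=1,\dots,k.$$
A second pass visits the examples in the same order.

After training, the neuron predicts $\psi(w\cdot\phi(x))$ for a *transfer function* $\psi$. Its *average loss* is $\mathbb E[(\psi(w\cdot\phi(x))-y_x)^2]$. *Clipping* is the choice $\psi(z)=\max(-1,\min(1,z))$. The letter $C$ denotes an absolute constant that may change from line to line.

## 3 Lower bound for one pass, any feature map

**Theorem 1.** *Let $w$ be the result of one pass of GD on any Hadamard matrix, with any feature map, initialization and real learning rates. Then for every row $x$ and every monotone $\psi:\mathbb R\to[-1,1]$,*
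$$\big|\mathbb E[y_x\,\psi(w\cdot\phi(x))]\big|\le C(k/d)^{1/5}.$$
*Consequently the average loss with any monotone transfer function is at least $1-C(k/d)^{1/5}$, and any threshold classifier errs with probability at least $\frac12-C(k/d)^{1/5}$.*

The features and learning rates are unrestricted, so the coefficients of the labels may range over arbitrarily many scales. We need a comparison with coin flips that does not depend on scale. For a finite signed measure $\mu$ on $\mathbb R$, write
$$\|\mu\|=\sup_\theta|\mu((-\infty,\theta])|.$$

**Lemma 2.** *Draw rows $a_1,\dots,a_k$ uniformly without replacement. Let $\alpha_t$ be any real function of $a_1,\dots,a_t$, and let $u=u(y)\in[0,1]$. Given the rows, define*
$$\nu(B)=\mathbb E_y\Big[u\,\mathbb 1\Big\{\sum_t\alpha_ty_{a_t}\in B\Big\}\Big],\qquad \nu'(B)=\mathbb E_y[u]\cdot\Pr_\xi\Big[\sum_t\alpha_t\xi_t\in B\Big],$$
*where the $\xi_t$ are independent uniform signs. Then $\mathbb E\|\nu-\nu'\|\le C(k/d)^{1/5}$.*

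The proof is in Appendix A. It replaces the labels one at a time, using the fact that few rows can correlate with any given function of the partial sum.

**Proof of Theorem 1.** Put $A_i=I-\eta_i\phi(x_i)\phi(x_i)^\top$. Unrolling the updates gives
$$w=A_k\cdots A_1w_0+\sum_{i=1}^k\eta_i\,y_{x_i}\,A_k\cdots A_{i+1}\phi(x_i).$$
Fix $x$ and reverse time by setting $a_t=x_{k+1-t}$. Then $w\cdot\phi(x)=b+\sum_t\alpha_ty_{a_t}$, where $b$ does not depend on $y$ and $\alpha_t$ depends only on $a_1,\dots,a_t$.

Apply Lemma 2 with $u=(1\pm y_x)/2$ to get measures $\nu_+$ and $\nu_-$. Both choices of $u$ have mean $\frac12$, so they have the same $\nu'$. Hence $\mu=\nu_+-\nu_-$ has total mass zero and $\mathbb E\|\mu\|\le C(k/d)^{1/5}$. Since $\psi$ has total variation at most 2, summation by parts gives
$$\big|\mathbb E_y[y_x\psi(w\cdot\phi(x))]\big|=\Big|\int\psi(b+z)\,d\mu(z)\Big|\le2\|\mu\|.$$
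This proves the first claim.

Clipping a monotone $\psi$ keeps it monotone and does not increase its loss. The loss bound then follows from $(\psi-y_x)^2\ge1-2y_x\psi$. Finally, a $\pm1$-valued $\psi$ errs with probability $\frac12(1-\mathbb E[y_x\psi])$. ∎

The same proof covers any linear readout of a recursion $v_i=A_iv_{i-1}+y_{x_i}b_i+c_i$ whose coefficients depend only on $i$ and $x_i$. This includes momentum, weight decay, fixed preconditioners and iterate averaging. It also includes $0/1$ labels, for which the loss bound is divided by 4.

## 4 Shortcomings of the one-pass technique

1. The prediction must be affine in the labels before $\psi$ is applied. In particular, $\psi$ must not enter the gradient. Some restriction on training is unavoidable, since minimizing the zero-one loss over the embeddings of Bindua et al. (2026) reaches any constant error from $d^{o(1)}$ examples.

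2. The coefficient of a label must not depend on earlier rows. After a second pass it may depend on the whole sample. We show next that the theorem itself then fails.

## 5 Two passes break the linear bound

From now on $d=2^n$ and $H$ is Sylvester's matrix. The rows are the elements of $\mathbb F_2^n$, and $y_x=\pm(-1)^{s\cdot x}$ for a uniform $s\in\mathbb F_2^n$. Write $k=d^{1-\delta}$, so that $\delta\ge1/n$. For a set $S$ of rows, let $y(S)=\sum_{a\in S}y_a$.

A *flat* is an affine subspace. A target is either balanced or constant on a flat $G$, so
$$\Pr[y(G)\ne0]=1/|G|.\tag{1}$$
Thus minus the sum of the other labels on a flat through $x$ usually equals $y_x$. Otherwise it is off by $|G|$, and clipping makes this rare error cheap. The difficulty is that a flat chosen in advance is almost never covered by the sample, and there are too few rows to give every $x$ its own supply of disjoint flats. We therefore let the rows share.

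### 5.1 Anchors and groups

Assume $\delta\le1/64$. Let $m\ge2$ be the largest integer with $m2^m\le1/(8\delta)$, and put $D=2^m$. Then
$$n\ge8mD,\qquad 1/D\le32m\delta,\qquad m\le\log_2(1/\delta).\tag{2}$$

Split the $n$ coordinates into $m$ blocks, each of size at least $\ell=\lfloor n/m\rfloor$. Let $x^{(j)}$ agree with $x$ on block $j$ and be zero elsewhere. Call $x$ *regular* if every $x^{(j)}$ is nonzero. The *anchors* of a regular $x$ are the flats
$$F_j(x)=x+x^{(j)}+\operatorname{span}\big(x^{(1)},\dots,x^{(j-1)}\big),\qquad j=1,\dots,m.$$
The flat $F_j(x)$ does not depend on block $j$ of $x$. So there are at most $md2^{-\ell}$ anchors in total.

The signs $\epsilon_j=(-1)^{s\cdot x^{(j)}}$ are independent and uniform, and
$$y(F_j(x))=y_x\,\epsilon_j\prod_{i<j}(1+\epsilon_i).$$
If $J$ is the first index with $\epsilon_J=-1$, this reads
$$y(F_j(x))=\begin{cases}2^{j-1}y_x& j<J,\\ -2^{J-1}y_x& j=J,\\ 0& j>J.\end{cases}\tag{3}$$

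A *group* of an anchor $F$ is a set $R=G\setminus F$, where $G\supset F$ is a flat of size $D$. Note that $2\le|R|<D$. The group is *complete* if all its rows are in the sample. It is *truthful* if $y(R)=-y(F)$.

Given a chosen family of groups, call an outcome (test row, target, sample) *good* if the following hold:

* $x$ is regular and lies in no group;
* some $\epsilon_j$ equals $-1$;
* every anchor of $x$ has a complete group, and all its complete groups are truthful.

**Lemma 3.** *There is a family of pairwise disjoint groups, depending only on $d$ and $k$, for which the outcome is good with probability at least $1-96\,\delta\log_2^3(1/\delta)$.*

**Proof.** We have $D\le k/2$ by (2), and $k\le d/2$. So a given group of $F$ is complete with probability
$$\pi_F=\prod_{i=0}^{D-|F|-1}\frac{k-i}{d-i}\ge\Big(\frac k{2d}\Big)^D\ge d^{-2\delta D}\ge2^{-n/(4m)}.$$
We give $F$ exactly $N_F=\lceil m/\pi_F\rceil$ groups. By (2), the number of rows needed is at most
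$$md2^{-\ell}\cdot2m2^{n/(4m)}\cdot D\le4m^2D\,2^{-6D}d<d/D.$$

Choose the groups one at a time. A uniformly random flat of size $D$ containing $F$ contains a given row outside $F$ with probability at most $D/d$. Fewer than $d/D$ rows are ever used, so some choice gives a group that avoids all used rows.

It remains to bound the probability of failure.

* The row $x$ is irregular with probability at most $m2^{-\ell}\le1/D$. It lies in a group with probability at most $1/D$.
* For regular $x$, all $\epsilon_j$ equal 1 with probability $1/D$.
* An anchor $F$ has no complete group with probability at most $(1-\pi_F)^{N_F}\le e^{-m}\le1/D$. This uses negative association: under sampling without replacement, decreasing events that depend on disjoint sets of rows have joint probability at most the product of their probabilities (Joag-Dev and Proschan, 1983).
* By (1), $F$ has a complete untruthful group with probability at most $N_F\pi_F/D\le(m+1)/D$.

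Since $x$ has $m$ anchors, the total is at most $(m^2+2m+3)/D\le3m^2/D$. Now apply (2). ∎

### 5.2 The second pass finds the complete groups

We give each group one shared weight. The first pass stores the sum of the group's labels in this weight. The second pass multiplies it by a large factor once for every member that is present, so that complete groups dominate.

**Theorem 4.** *Let $H$ be Sylvester's matrix and $k=d^{1-\delta}\le d/2$. There are a feature map into $\mathbb R^{2d}$ and a number $\Lambda>0$ with the following property. Starting from zero, one pass of GD with learning rate 1, followed by one pass with learning rate $\Lambda$, gives clipped average loss at most*
$$C\,\delta\log^3(2/\delta).$$

**Proof.** If $\delta>1/64$, take $\phi=0$. Otherwise use the groups of Lemma 3. Take orthonormal vectors $e_a$ for the rows and $f_R$ for the groups, and let $\gamma\in(0,1)$. Define
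$$\phi(a)=e_a+\sqrt\gamma\,f_R\qquad\text{for }a\in R.$$
For a regular row $x$ outside the groups, define
$$\phi(x)=\sum_{j=1}^m d^{\,j}\sum_{R\text{ group of }F_j(x)}\frac{f_R}{\sqrt\gamma\,(-\gamma\Lambda)^{|R|}}.$$
All remaining rows are mapped to zero. Below, $O(\cdot)$ refers to $\Lambda\to\infty$ with everything else fixed.

Write $\sigma_R=w\cdot f_R/\sqrt\gamma$. The raw prediction on $a\in R$ is $w\cdot e_a+\gamma\sigma_R$. An update on $a$ adds the learning rate times the residual to both $w\cdot e_a$ and $\sigma_R$. For the moment, ignore the training rows outside the groups. The groups then evolve separately. Let $a_1,\dots,a_r$ be the sampled rows of $R$ in order of arrival.

*First pass.* After the update on $a_t$, the value of $\sigma_R$ is
$$S_t=(1-\gamma)S_{t-1}+y_{a_t},\qquad S_0=0,$$
and the private weight is $w\cdot e_{a_t}=y_{a_t}-\gamma S_{t-1}$.

*Second pass.* The private weight now cancels the label, so the residual on $a_t$ is $\gamma(S_{t-1}-\sigma_R)$. The update is
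$$\sigma_R\leftarrow\sigma_R+\gamma\Lambda(S_{t-1}-\sigma_R).$$
This pass starts from $\sigma_R=S_r$, and $S_0=0$. By induction, after $t$ updates,
$$\sigma_R=(-\gamma\Lambda)^tS_r+O(\Lambda^{t-1}).\tag{4}$$

*The other training rows.* Their features have norm $O(\Lambda^{-2})$, because every group has at least two rows. In the first pass they therefore perturb all weights by $O(\Lambda^{-2})$.

For the second pass, use induction over the updates with (4) as the hypothesis, including the case $t=0$. Since $t\le|R|$, the prediction on any row outside the groups is $O(1)$. An update on such a row changes each $\sigma_R$ by $O(\Lambda^{-1})$, which preserves (4). An update on a row of $R$ multiplies the existing errors by $O(\Lambda)$ and increases $t$ by one, which also preserves (4).

*The prediction.* As $\Lambda\to\infty$, the final value of $\sigma_R/(-\gamma\Lambda)^{|R|}$ tends to zero if $R$ is incomplete. If $R$ is complete it tends to $S_{|R|}$, which in turn tends to $y(R)$ as $\gamma\to0$.

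Consider a good outcome, and let $c_j\ge1$ be the number of complete groups of $F_j(x)$. By truthfulness and (3), the iterated limit of $y_x\,w\cdot\phi(x)$ is
$$d^Jc_J2^{J-1}-\sum_{j<J}d^jc_j2^{j-1}\;\ge\;d^J2^{J-1}-d^J2^{J-2}\;\ge\;2,$$
where we used $\sum_jc_j\le d$.

There are finitely many outcomes. So we can fix first $\gamma$ and then $\Lambda$ such that the clipped prediction equals $y_x$ on every good outcome. On the other outcomes the loss is at most 4, and Lemma 3 finishes the proof. ∎

The bound can be made to hold for each individual target. Multiply $\phi(x)$ by $y'_x$, where $y'$ is a random column drawn in advance. This is equivalent to replacing the target by its entrywise product with $y'$.

## 6 Ridgeless kernel regression also breaks the bound

The rate $\Lambda$ is far outside the stable range, so one might blame Theorem 4 on divergence. The same saving is available with a stable rate and training to convergence.

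**Theorem 5.** *Let $H$ be Sylvester's matrix and $k=d^{1-\delta}\le d/2$. There is a feature map into $\mathbb R^{2d}$ for which the minimum norm interpolant of the sample has clipped average loss at most $C\delta\log^3(2/\delta)$. The same bound holds after any number $N\ge d^5$ of batch GD steps on $\frac12\sum_i(w\cdot\phi(x_i)-y_{x_i})^2$, started from zero with learning rate $1/(2d^2)$.*

The proof is in Appendix B. Each anchor gets one weight. Additional features can absorb the labels of an incomplete group at almost no cost in norm, but not the label sum of a complete group. That sum is forced into the weight of the anchor.

In both theorems the exponent of $d$ must approach 1 as the loss goes to zero. This follows from known facts. For fixed $\delta\in(0,1)$, Bourgain's (1989) $\Lambda(p)$ theorem implies that, with probability bounded away from zero, every affine function $f$ of the sampled labels has $\|f\|_1\ge c_\delta\|f\|_2$, with norms taken over the target. For unseen $x$ we have $\mathbb E_y[y_xf]=0$, and hence
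$$\|f\|_1\le2\|f\|_2\Pr[y_xf<0]^{1/2}.$$
So at $k=d^{1-\delta}$ the clipped loss stays above a positive constant for any number of passes.

## 7 Conclusion

The linear lower bound for kernel regression on the Hadamard problem extends to clipped and thresholded predictions after one pass, which is the number of passes given to the spindly network. It does not extend to two passes or to training until convergence.

Several questions remain. We do not know the best exponent in Theorem 1. We also do not know whether the linear bound survives a constant number of passes when the learning rates are stable. Finally, our constructions depend on the group structure of Sylvester's matrix, and the behavior of other Hadamard matrices after two passes is open.

## Appendix A. Proof of Lemma 2

Put $\rho=k/d$. Let $\kappa_h$ be the uniform density on $[0,h]$, and let $[z]$ be the unit mass at $z$. Convolving with a signed measure multiplies $\|\cdot\|$ by at most the total variation of that measure.

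We use the Kolmogorov–Rogozin inequality (Petrov, 1975, Chapter III). Let $Q(X,r)=\sup_\theta\Pr[\theta\le X\le\theta+r]$. For independent $X_t$ and $0<r_t\le r$,
$$Q\Big(\sum_tX_t,\,r\Big)\le Cr\Big(\sum_tr_t^2\big(1-Q(X_t,r_t)\big)\Big)^{-1/2}.$$

**Replacing the labels.** Define
$$z_t=\sum_{i\le t}\alpha_iy_{a_i},\qquad\lambda_t^\pm=\tfrac12\big([\alpha_t]\pm[-\alpha_t]\big),\qquad\mu_{t,a}(B)=\mathbb E_y\big[u\,y_a\,\mathbb 1\{z_{t-1}\in B\}\big].$$
Write $\mu_t=\mu_{t,a_t}$, and let $\nu_t$ be the law of $z_t$ weighted by $u$. Since $[\alpha_ty_{a_t}]=\lambda_t^++y_{a_t}\lambda_t^-$, we have $\nu_t=\nu_{t-1}*\lambda_t^++\mu_t*\lambda_t^-$. Therefore
$$\nu-\nu'=\sum_{t=1}^k\mu_t*\lambda_t^-*\lambda_{t+1}^+*\cdots*\lambda_k^+.\tag{5}$$

**Two consequences of orthogonality.** Fix $a_1,\dots,a_{t-1}$. We claim that for every $h>0$,
$$\sum_ah\,\|\mu_{t,a}*\kappa_h\|_2^2\le1,\qquad\sum_a\|\mu_{t,a}\|^{7/3}\le C.\tag{6}$$

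For the first bound, note that $(\mu_{t,a}*\kappa_h)(\theta)=\mathbb E_y[y_a\,u\,\kappa_h(\theta-z_{t-1})]$. By Bessel's inequality, the squares of these numbers sum to at most $\mathbb E_y[\kappa_h(\theta-z_{t-1})^2]$. Integrating over $\theta$ gives $1/h$.

For the second bound, sort the targets by $z_{t-1}$ and identify them with consecutive subintervals of $[0,1)$ of equal length. Each event $\{z_{t-1}\le\theta\}$ becomes an initial segment. Such a segment is a disjoint union of dyadic intervals, at most one of each length.

Let $m_j(a)$ be the maximum of $|\int_Iuy_a|$ over dyadic intervals $I$ of length $2^{-j}$. Then $\|\mu_{t,a}\|\le\sum_{j\ge0}m_j(a)$. We have $m_j(a)\le2^{-j}$, and Bessel's inequality gives $\sum_am_j(a)^2\le\sum_I|I|=1$. Hence the vector $m_j$ has $\ell_{7/3}$ norm at most $2^{-j/7}$. Summing over $j$ proves (6).

**A running scale.** Let $M=\lceil\rho^{-2/5}\rceil$ and define
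$$V_t(h)=\sum_{i\le t}\min(1,\alpha_i^2/h^2),\qquad h_t=\inf\{2^j: j\in\mathbb Z,\ V_t(2^j)\le M\}.$$
The sequence $h_t$ is nondecreasing, and $h_t$ depends only on $a_1,\dots,a_t$. It is zero exactly when at most $M$ of $\alpha_1,\dots,\alpha_t$ are nonzero. Put
$$U_t=h_{t-1}\|\mu_t*\kappa_{h_{t-1}}\|_2^2,\qquad U=\sum_tU_t,\qquad W=\sum_t\|\mu_t\|^{7/3},$$
with $U_t=0$ if $h_{t-1}=0$. Given the past, $a_t$ is uniform on at least $d/2$ rows. So (6) gives
$$\mathbb EU\le2\rho,\qquad\mathbb EW\le C\rho.\tag{7}$$

We will show that for every sequence of rows,
$$\|\nu-\nu'\|\le CM^{-1/2}+2\sqrt{MU}+(7M)^{4/7}W^{3/7}.\tag{8}$$
By (7) and Jensen's inequality, the three terms have expectations $O(\rho^{1/5})$, $O(\rho^{3/10})$ and $O(\rho^{1/5})$. This proves the lemma.

Let $h=h_k$. If $h=0$, then (5) has at most $M$ nonzero terms, and (8) follows from Hölder's inequality. Assume from now on that $h>0$.

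**Smoothing.** Let $\kappa=\kappa_h*\kappa_h$, which is supported on $[0,2h]$. Since $\nu$ and $\nu'$ are positive measures,
$$\|\nu-\nu'\|\le\|(\nu-\nu')*\kappa\|+\sup_\theta\nu'([\theta,\theta+2h]).$$
Apply Kolmogorov–Rogozin to the nonzero terms $\alpha_t\xi_t$, with $r=2h$ and $r_t=\min(|\alpha_t|,h/2)$. Here $Q(\alpha_t\xi_t,r_t)=\frac12$, and the minimality of $h$ gives $V_k(h/2)>M$. So the supremum is at most $CM^{-1/2}$.

By (5), it remains to bound $\sum_t\|\mu_t*\lambda_t^-*\kappa\|$. Call step $t$ *small* if $0<|\alpha_t|\le h_{t-1}$ and *large* if $|\alpha_t|>h_{t-1}$.

**Small steps.** The density $\kappa_h$ is an average of translates of $\kappa_{h_{t-1}}$. Therefore
$$\|\mu_t*\lambda_t^-*\kappa\|\le|\alpha_t|\,\|\mu_t*\kappa\|_\infty\le\frac{|\alpha_t|}{\sqrt h}\,\|\mu_t*\kappa_h\|_2\le|\alpha_t|\sqrt{\frac{U_t}{h\,h_{t-1}}}.$$
Consider the small steps with $h_{t-1}=2^j$. If $t$ is the last of them, the others are all counted in $V_{t-1}(2^j)\le M$. So their squared weights sum to at most $(M+1)4^j$. Summing over $2^j\le h$ gives
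$$\sum_{t\text{ small}}\frac{\alpha_t^2}{h\,h_{t-1}}\le2(M+1)\le4M.$$
By Cauchy–Schwarz, the small steps contribute at most $2\sqrt{MU}$.

**Large steps.** Here we use
$$\|\mu_t*\lambda_t^-*\kappa\|\le\omega_t\|\mu_t\|,\qquad\omega_t=\|\lambda_t^-*\kappa_h\|_1=\min(1,2|\alpha_t|/h).$$
At most $M$ steps have $|\alpha_t|>h$. For each $j$, at most $M+1$ large steps have $2^j<|\alpha_t|\le2^{j+1}$. Indeed, the last such step has $h_{t-1}\le2^j$, so $V_{t-1}(2^j)\le M$, and each earlier one contributes 1 to this sum. Hence
$$\sum_{t\text{ large}}\omega_t\le M+(M+1)\big(1+1+\tfrac12+\tfrac14+\cdots\big)\le7M.$$
Since $\omega_t\le1$, Hölder's inequality bounds the contribution of the large steps by $(7M)^{4/7}W^{3/7}$. This proves (8). ∎

## Appendix B. Proof of Theorem 5

If $\delta>1/64$, orthonormal features suffice. Otherwise use the groups of Lemma 3.

**The feature map.** Let $\phi(a)=(p_a,q_a)$, where $p_a$ has one coordinate per anchor and $q_a\in\mathbb R^d$. For a group $R$ of the anchor $F$, put $\bar e_R=|R|^{-1}\sum_{a\in R}e_a$ and define
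$$p_a=-e_F/|R|,\qquad q_a=d\,(e_a-\bar e_R)+d^{-1}\bar e_R\qquad\text{for }a\in R.$$
For a row $x$ outside the groups, put $q_x=d\,e_x$. Put $p_x=-\sum_je_{F_j(x)}$ if $x$ is regular, and $p_x=0$ otherwise.

Let $P$ be the matrix whose rows are the sampled $p_a$, and let $\Sigma$ be the Gram matrix of the sampled $q_a$. The matrix $\Sigma$ is block diagonal. A row outside the groups gives the scalar block $d^2$. A complete group gives the block
$$d^2\Big(I-\frac{\mathbf 1\mathbf 1^\top}{|R|}\Big)+d^{-2}\,\frac{\mathbf 1\mathbf 1^\top}{|R|}.$$
An incomplete group gives a proper principal submatrix of this block, whose eigenvalues are at least $d^2/|R|$. Hence
$$\Sigma^{-1}=d^2\,\Pi+E,\qquad0\preceq E\preceq Dd^{-2}I,$$
where $\Pi$ projects onto the span of the indicator vectors of the complete groups.

**The interpolant.** Let $y_{\rm tr}$ be the vector of training labels and put $r(\theta)=y_{\rm tr}-P\theta$. The anchor part $\theta$ of the minimum norm interpolant minimizes
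$$\|\theta\|_2^2+r(\theta)^\top\Sigma^{-1}r(\theta)=\|\theta\|_2^2+r(\theta)^\top E\,r(\theta)+d^2\sum_F\ \sum_{\substack{R\text{ complete}\\ \text{group of }F}}\frac{(\theta_F+y(R))^2}{|R|}.$$
Let $c_F$ be the number of complete groups of $F$. Let $\bar\theta_F$ be the mean of $-y(R)$ over these groups, or zero if there are none. Then $|\bar\theta_F|\le D$, and every entry of $r(\bar\theta)$ is at most $2mD$ in absolute value.

All groups of $F$ have the same size, which is less than $D$. Comparing the objective at $\theta$ and at $\bar\theta$ therefore gives
$$\frac{d^2}{D}\sum_Fc_F(\theta_F-\bar\theta_F)^2\le dD^2+Dd^{-2}\cdot d\,(2mD)^2\le2dD^2.$$
So $|\theta_F-\bar\theta_F|\le\sqrt{2D^3/d}$ whenever $c_F\ge1$.

Consider a good outcome. If $x$ is in the sample, it is predicted exactly. Otherwise $q_x$ is orthogonal to all sampled $q_a$, so the prediction is $-\sum_j\theta_{F_j(x)}$. Truthfulness gives $\bar\theta_{F_j(x)}=y(F_j(x))$, and by (3) these numbers sum to $-y_x$. The squared error is thus at most
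$$2m^2D^3/d\le2n^32^{-n}\le1/n\le\delta,$$
where we used (2) and $n\ge64$. Clipping does not increase this error, and it bounds the loss on the other outcomes by 4. Lemma 3 now proves the first claim.

**Finitely many steps.** The kernel matrix $PP^\top+\Sigma$ has all its eigenvalues in $[d^{-2},2d^2]$. So the interpolant has norm at most $d^{3/2}$. The iterates stay in the span of the sampled features, and each step multiplies their distance to the interpolant by at most $1-1/(2d^4)$. All features have norm at most $2d$. After $d^5$ or more steps, every prediction is therefore within $2d^{5/2}e^{-d/2}\le\sqrt\delta$ of its limit. This adds only $O(\delta)$ to the loss on good outcomes. ∎
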